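\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{The Cost of Exact Invariance for Barron Functions\\ with Local Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Zhu showed that a group-invariant Barron function can be approximated to accuracy $\eps$ by $O(\eps^{-2})$ group-averaged neurons. Each of these is a whole orbit of ordinary neurons. We study how far the total number of neurons can be reduced when a finite group $H$ acts independently on each of many blocks of the input. For every nontrivial $H$, the optimal number lies between $\exp(c\eps^{-1/2})$ and $\exp(C\eps^{-2/3})$, whereas networks that need not be invariant use $O(\eps^{-2})$. For every group of signed permutations it is $\exp(\Theta(\eps^{-2/3}))$. In general the exponent depends on the arithmetic of the action. For $q$-fold rotations of a disk it is $2/3$ when $q\le4$ and $1/2$ when $q\ge5$. For cyclic shifts of signals of odd prime length that occupy a fraction $\theta$ of the frequencies, it is $\max\{1/2,\,2\theta/(2+\theta)\}$. In particular, every rational number in $[1/2,2/3]$ is the exact exponent of some group.
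\end{abstract}

\section{Introduction}
Two-layer networks approximate Barron functions to accuracy $\eps$ with $O(\eps^{-2})$ neurons in any dimension \cite{barron,emw}. When the target is invariant under a finite group $G$, it is natural to require the same of the network. Yang and Zhu \cite{yz} do so by averaging each neuron over $G$. They prove that the approximation bound is multiplied by a factor $\delta_{G,\Gamma,\sigma}\le1$ and that the Rademacher bound does not grow. A related comparison appears in \cite{mmm}.

These comparisons count an averaged neuron once, although it may consist of $|G|$ ordinary neurons. In ordinary neurons the guarantee is $O(|G|\eps^{-2})$, and $|G|$ can be exponential in the dimension. We ask how much of the factor $|G|$ can be removed if the network must remain exactly invariant. We consider \emph{local} symmetries $G=H^n$, in which each of $n$ blocks of the input is defined only up to a finite group $H$. Eigenvectors known up to sign \cite{lim} and orientations of symmetric particles are data of this kind. These groups are also the many-block versions of the reflection and rotation examples in \cite[Section~3]{yz}.

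Universality of invariant networks was studied by Yarotsky \cite{yarotsky} and Maron et al.\ \cite{maron}. Agrawal and Ostrowski \cite{ao} classified invariant shallow ReLU networks. The closest work is that of Chen et al.\ \cite{chen}. They show by a planar example that invariance can reduce expressive power at fixed width, and that multiplying the width by $|G|$ compensates for the loss. Siegel et al.\ \cite{siegel} show that several deep invariant architectures lose nothing in the approximation rate for H\"older targets. The overhead of permutation-invariant architectures is studied in \cite{cost}, separations between such architectures in \cite{zb}, and the number of group elements needed for exact averaging in \cite{tw}. To our knowledge, no earlier result gives a superpolynomial lower bound in $1/\eps$ for invariant approximation of the Barron ball, or identifies its exponent.

We show that the optimal number $N(\eps)$ of neurons satisfies
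\[
c\,\eps^{-1/2}\le\log N(\eps)\le C\eps^{-2/3}
\]
for every nontrivial $H$ and all $n\ge1/\eps$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Thus the factor $|G|=|H|^n$ can be replaced by one independent of the dimension, but not by a polynomial in $1/\eps$. We then compute the exponent $\alpha$ in $\log N(\eps)=\eps^{-\alpha+o(1)}$ for the following actions (Corollary~\ref{cor:signed} and Theorem~\ref{thm:cyclic}).
\begin{center}
\begin{tabular}{lc}
\hline
Action of $H$ on one block & $\alpha$\\
\hline
Any nontrivial group of signed permutations & $2/3$\\
$q$-fold rotations of a disk, $q=2,3,4$ & $2/3$\\
$q$-fold rotations of a disk, $q\ge5$ & $1/2$\\
Shifts of odd prime length, fraction $\theta$ of the frequencies & $\max\{\frac12,\frac{2\theta}{2+\theta}\}$\\
\hline
\end{tabular}
\end{center}

The proofs draw on several known ideas. Turning small orbits into low polynomial degree goes back to Yannakakis \cite{yann}, and the bound $\eps^{-1/2}$ then comes from the method of Nisan and Szegedy \cite{ns}. As in Abrahamsen and Lin \cite{al}, we expand a symmetrized neuron in plane waves. Our approximation of an averaged plane wave was inspired by quantum mean estimation and transducers \cite{ko,bjy}, although its proof uses only complex analysis. The frequencies at which it fails are controlled by anti-concentration arguments adapted from Esseen \cite{esseen} and Rudelson and Vershynin \cite{rv}.

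\section{Exactly invariant approximation of Barron functions}

\subsection{Background and motivation}
Let $H\ne\{I\}$ be a finite subgroup of $O(D)$, and let $V\subset\R^D$ be the orthogonal complement of its fixed vectors. The group $G=H^n$ acts blockwise on
\[
\Omega=\{x=(x_1,\dots,x_n):\ x_j\in\R^D,\ |x_j|\le1\}\subset[-1,1]^{nD},
\]
where $|\cdot|$ is the Euclidean norm. We write $\cG f(x)=|G|^{-1}\sum_{g\in G}f(gx)$ and $\|w\|=\sum_j|w_j|$, so that $\|w\|\le\|w\|_1\le\sqrt D\,\|w\|$.

\begin{assumption}\label{ass}
The activation $\sigma$ is Lipschitz and not affine, and its distributional second derivative $\sigma''$ is a finite measure.
\end{assumption}

This covers every non-affine activation allowed by \cite[Assumption~2]{yz}, because the second derivatives of the ReLU networks in that assumption have bounded total mass. Assumption~\ref{ass} is in force throughout. The positive constants $c,C,\eps_0$ depend only on $H$ and $\sigma$, and $0<\eps\le\eps_0$.

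\begin{definition}[Barron norm]
As in \cite{yz} with no restriction on the parameter distribution, $\|f\|_\cB^2$ is the infimum of $\E[a^2(\|w\|_1+|b|+1)^2]$ over all representations $f(x)=\E[a\,\sigma(w\cdot x+b)]$ on $\Omega$.
\end{definition}

\begin{definition}[Size and order]
An \emph{averaged network} is a sum $\sum_{i=1}^m a_i\,\cG\sigma(w_i\cdot x+b_i)$ with arbitrary parameters. Its \emph{size} is the number of distinct pairs $(gw_i,b_i)$ with $g\in G$. The \emph{order} $\ord(w)$ of a weight is the number of its blocks that are not fixed by $H$. The order of a network is the largest order of its weights.

Let $N(\eps)$ be the least $N$ with the following property: for every probability measure $\mu$ on $\Omega$, every $G$-invariant $f_*$ with $\|f_*\|_\cB\le1$ is within $\eps$ in $L^2(\mu)$ of an averaged network of size at most $N$. Define $K(\eps)$ in the same way, with order in place of size.
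\end{definition}

The orbit of $w$ is the product of the orbits of its blocks. Therefore
\begin{equation}\label{eq:orbit}
2^{\ord(w)}\le|Gw|\le|H|^{\ord(w)},\qquad K(\eps)\le\log_2N(\eps).
\end{equation}
By \cite[Theorem~1]{yz}, $N(\eps)\le C|H|^n\eps^{-2}$.

\begin{remark}\label{rem:relu}
For ReLU, lower bounds on $K$ apply to every two-layer network that is invariant as a function on $\Omega$. Indeed, a network with $N$ neurons is an affine function plus at most $N$ nonzero neurons whose hyperplanes are distinct and meet the interior of $\Omega$. These hyperplanes are determined by the points of non-differentiability, so $G$ permutes them; compare \cite{ao,chen}. Each of the corresponding weights thus has $|Gw|\le2N$. Applying $\cG$ exhibits the function as an averaged network of order at most $\log_2(2N)$, since the averaged affine part has order zero.
\end{remark}

Our bounds are governed by the averaged plane wave of one block. For $u\in V$ and $|y|\le1$, put
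\[
\phi(u,y)=\frac1{|H|}\sum_{h\in H}e^{\ii u\cdot hy},\qquad
R(u,y)=\max_h u\cdot hy-\min_h u\cdot hy .
\]
Both are unchanged when $y$ is projected onto $V$. The numbers $u\cdot hy$ have mean zero, so
\begin{equation}\label{eq:phi1}
R\le2|u|,\qquad |1-\phi|\le\min\{2,\ |u|,\ R^2/2\}.
\end{equation}
We also have
\begin{equation}\label{eq:phi2}
1-|\phi|^2=\frac1{|H|^2}\sum_{h,h'}\bigl(1-\cos(u\cdot hy-u\cdot h'y)\bigr)\ge\frac{1-\cos R}{|H|^2}.
\end{equation}
The next definition measures how closely $\phi$ approaches the unit circle, particularly at points other than $1$.

\begin{definition}[Resonance]\label{def:res}
The action of $H$ is called
\begin{itemize}
\item \emph{$\nu$-resonant}, for $\nu\ge0$, if there is $\omega\ne1$ with $|\omega|=1$ such that, for every $t\ge1$, some pair $(u,y)$ satisfies $|u|\le Ct^{\nu/2}$ and $|\phi(u,y)-\omega|\le1/t$;
\item \emph{$\nu$-Diophantine}, for $\nu>0$, if $1-|\phi|^2\ge c\,\chi_\nu(R)$ for all $(u,y)$, where $\chi_\nu(s)=\min\{s^2,s^{-2/\nu}\}$;
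\item \emph{phase-free} if $|1-\phi|^2\le C(1-|\phi|^2)$ for all $(u,y)$.
\end{itemize}
When one of these conditions is assumed, constants may also depend on $\nu$.
\end{definition}

We pass between $\sigma$ and plane waves by means of a bump function.

\begin{lemma}\label{lem:bump}
There is a function $\psi(t)=\sum_{i=1}^3a_i\sigma(\lambda t+b_i)$ such that
\begin{enumerate}
\item[(a)] $|\psi|\le1=\psi(0)$, and $\psi(t)<1$ for $t>0$;
\item[(b)] $\int_\R\sup_{|t|\le L}|\psi(t-b)|\dd b\le C(1+L)$ for all $L\ge0$;
\item[(c)] $\int_\R\psi(t-b)e^{\ii b}\dd b=c_\psi e^{\ii t}$ for some complex $c_\psi\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ is the convolution of $(1-|t|)_+$ with the nonzero finite measure $\sigma''$. It tends to zero at infinity and satisfies (b) by Fubini's theorem. Its Fourier transform is the continuous function $\widehat{\sigma''}\not\equiv0$ times a function with isolated zeros, so it is nonzero at some positive frequency. A dilation moves this frequency to $1$, which gives (c). For (a), translate the rightmost maximum point of the absolute value to the origin, and normalize.
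\end{proof}

\subsection{Lower bounds}
We use the following form of Markov's inequality.

\begin{lemma}[Ehlich--Zeller and Rivlin--Cheney; see \cite{ns}]\label{lem:markov}
Suppose that a real polynomial $p$ satisfies $|p|\le2$ on $\{0,1,\dots,t\}$ and $|p'|\ge\gamma$ at some point of $[0,t]$. Then $\deg p\ge\sqrt{\gamma t/(\gamma+4)}$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $n\ge1/\eps$.
\begin{enumerate}
\item[(i)] For every $H$, we have $K(\eps)\ge c\,\eps^{-1/2}$.
\item[(ii)] If the action is $\nu$-resonant, then $K(\eps)\ge c\,\eps^{-2/(3+2\nu)}$.
\end{enumerate}
In both cases $\mu$ can be taken $G$-invariant, and the target can be taken to be an averaged network with $m=3$.
\end{theorem}

\begin{proof}
Let $t\le n$ and $u,y\in V$ with $|y|\le1$. For $s\in\{0,1\}^t$ and $b\in\R$, set
\[
x(s)=(s_1y,\dots,s_ty,0,\dots,0),\qquad
f_b(x)=\cG\psi\Bigl(\sum_{j\le t}u\cdot x_j-b\Bigr).
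\]
Then $\|f_b\|_\cB\le C(t|u|+|b|+1)$. Moreover $f_b(x(s))=\E\psi(S_{|s|}-b)$, where $|s|=\sum_js_j$ and $S_l$ is a sum of $l$ independent copies of $u\cdot hy$, with $h$ uniform in $H$.

A fixed block of a weight is orthogonal to $y$. Hence an averaged network of order $k$, evaluated at $x(s)$, is a polynomial of degree at most $k$ in $s$. Any distribution of $s$ gives an invariant measure $\mu$, namely the law of $gx(s)$ with $g$ uniform in $G$. It therefore suffices to bound the distance from $f_b(x(s))$ to polynomials of low degree.

(i) Take $u=y$ of length one and $b=0$. By Lemma~\ref{lem:bump}(a), $c_1=1-\E\psi(S_1)\in(0,2]$. Suppose that a polynomial of degree $k$ is within $c_1/3$ of $f_0(x(s))$ for every $s$. Averaging over permutations of $s$ gives a univariate polynomial $p(|s|)$ of degree at most $k$ with the same property. Then $|p|\le2$ on $\{0,\dots,t\}$ and $p(0)-p(1)\ge c_1/3$. Lemma~\ref{lem:markov} gives $k\ge\sqrt{c_1t/15}$.

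For smaller $k$, duality provides a signed measure on $\{0,1\}^t$ of total variation one that annihilates polynomials of degree $k$ and integrates $f_0(x(s))$ to at least $c_1/3$. Under its absolute value, the $L^1$ distance to these polynomials, and hence the $L^2$ distance, is at least $c_1/3$. After normalizing the Barron norm, the error is at least $c/t$. Taking $t$ to be a small multiple of $1/\eps$ proves (i).

(ii) Let $s$ be uniform, and put $p_0=|1-\omega|^2/4$ and $c_0=\sqrt{p_0/2}$. Write $\operatorname{dist}$ for the $L^2$ distance to complex polynomials of degree less than $p_0t/2$. Since
\[
\omega^{|s|}=\prod_{j\le t}\Bigl(\frac{1+\omega}2+\frac{1-\omega}2(-1)^{s_j}\Bigr),
\]
the squared Walsh coefficients of $\omega^{|s|}$ are distributed over the degrees according to $\operatorname{Bin}(t,p_0)$. This law gives mass at least $p_0/2$ to $[p_0t/2,t]$. Hence $\operatorname{dist}(\omega^{|s|})\ge c_0$.

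Choose $(u,y)$ with $|\phi(u,y)-\omega|\le c_0/(4t)$ and $|u|\le r$, where $r=Ct^{\nu/2}\ge1$. Then $|\phi^{|s|}-\omega^{|s|}|\le c_0/4$. Lemma~\ref{lem:bump}(c) gives
\[
\int_\R f_b(x(s))e^{\ii b}\dd b=c_\psi\,\phi(u,y)^{|s|}.
\]
By Chebyshev's inequality, the range $|b|>2Lr\sqrt t$ contributes at most
\[
L^{-2}\|\psi\|_{L^1}+\int_{|z|>L}|\psi(z)|\dd z,
\]
which is below $c_0|c_\psi|/4$ for a large constant $L$. Since $\operatorname{dist}$ is a seminorm,
\[
\int_{|b|\le2Lr\sqrt t}\operatorname{dist}(f_b)\dd b\ge c_0|c_\psi|/2 .
\]
So some $b$ in this range has $\operatorname{dist}(f_b)\ge c/(r\sqrt t)$, and for this $b$ we have $\|f_b\|_\cB\le Crt$. The normalized target has error at least $cr^{-2}t^{-3/2}\ge ct^{-3/2-\nu}$. Take $t$ to be a small multiple of $\eps^{-2/(3+2\nu)}$.
\end{proof}

\subsection{Approximation of averaged plane waves}\label{sec:waves}
For $f:\Omega\to\mathbb C$, let $\|f\|_{(k)}$ be the infimum of the \emph{weighted mass}
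\[
\int(1+\eps\|v\|)\dd|\pi|(v)
\]
over complex measures $\pi$ supported on $\{\ord(v)\le k\}$ such that $f(x)=\int e^{\ii v\cdot x}\dd\pi(v)$ on $\Omega$. Weighted mass is submultiplicative under convolution, so $\|ff'\|_{(k+k')}\le\|f\|_{(k)}\|f'\|_{(k')}$.

Fix $w$ with all $w_j\in V$ and $\|w\|\le1$, and omit the blocks with $w_j=0$. Fix also a frequency scale $\Xi$ and an integer $T$ with $1\le T\le\Xi\le2/\eps$. Write $m_j=\Xi|w_j|$ and $\phi_j=\phi(\xi w_j,x_j)$, and define
\[
F_\xi(x)=\cG e^{\ii\xi w\cdot x}=\prod_j\phi_j,\qquad
\Lambda=\sum_j\bigl(1-|\phi_j|^2\bigr),\qquad
\Delta=\sum_j\frac{|1-\phi_j|^2}{m_j}.
\]
A Taylor expansion of $F_\xi$ uses order about $\Xi$. We will show that order $\sqrt{\Xi T}$ suffices, except where $\Delta$ is large and $\Lambda$ is small. We first need a kernel.

\begin{lemma}\label{lem:kernel}
Let $\rho>0$. There is a function $\cK$ whose Fourier transform is supported in $[-24T/\rho,24T/\rho]$, with $\|\cK\|_{L^1}\le3$ and $\int_{|t|>\rho}|\cK|\le3\cdot8^{-T}$, such that
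\[
\Bigl|\int_\R f\cK-f(0)\Bigr|\le8^{-T}\Bigl(1+\max_{t\in\mathbb C,\,|t|=\rho}|f(t)|\Bigr)
\]
whenever $f$ is bounded by $1$ on $\R$ and holomorphic near the disk $|t|\le\rho$.
\end{lemma}

\begin{proof}
Put $\kappa_0=8T/\rho$ and
\[
W(t)=\Bigl(\frac{\sin(8t/\rho)}{8t/\rho}\Bigr)^T,\qquad
\cK(t)=W(t)\cdot\frac1{\kappa_0}\int_{\kappa_0}^{2\kappa_0}\frac{\sin\kappa t}{\pi t}\dd\kappa .
\]
The second factor is the de la Vall\'ee Poussin kernel, whose $L^1$ norm is at most $3$. Also $|W|\le1$ on $\R$, and $|W(t)|\le(\rho/(8|t|))^Te^{\kappa_0|\operatorname{Im}t|}$ on $\mathbb C$. This gives the first three claims.

For the last claim, fix $\kappa\ge\kappa_0$ and consider $\int f(t)W(t)\sin(\kappa t)/(\pi t)\dd t$. The range $|t|>\rho$ contributes at most $8^{-T}$. Deform $[-\rho,\rho]$ to the lower semicircle and split the sine into exponentials. Move the term with $e^{\ii\kappa t}$ to the upper semicircle, which produces the residue $f(0)$. Each of the two remaining integrals is at most $\frac12 8^{-T}\max_{|t|=\rho}|f|$. Now average over $\kappa$.
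\end{proof}

\begin{proposition}\label{prop:wave}
Let $k=\lfloor480\sqrt{\Xi T}\rfloor$. For $|\xi|\le\Xi$ there are functions $P_\xi(x)$, continuous in $(\xi,x)$, such that $\|P_\xi\|_{(k)}\le(C\Xi/T)^k$ and
\begin{equation}\label{eq:wave}
|F_\xi(x)-P_\xi(x)|\le2^{1-T}+4e^{-\Lambda/5}\,\mathbf 1\{\Delta>T\}\qquad(x\in\Omega).
\end{equation}
\end{proposition}

\begin{proof}
We replace each factor $\phi_j$ by a M\"obius function of a new variable $z$. Set
\[
\rho=\tfrac1{20}\sqrt{T/\Xi},\qquad \gamma_j=\min\{1,8\rho m_j\},\qquad r_j=1-\gamma_j,
\]
\[
\beta_j=\frac{\phi_j-r_j}{1-r_j\phi_j},\qquad
B_j(z)=\frac{r_j+\beta_jz}{1+r_j\beta_jz},\qquad
\Phi(z)=\prod_jB_j(z)=\sum_{l\ge0}\Phi_lz^l .
\]
Then $\Phi(1)=F_\xi$, while $B_j(0)=r_j$ does not depend on $x$. Since $|\beta_j|\le1$ and $r_j<1$, the function $\Phi$ is holomorphic near the closed unit disk and bounded by $1$ on it. Using the kernel of Lemma~\ref{lem:kernel}, define
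\[
P_\xi=\int_\R\Phi(e^{\ii t})\cK(t)\dd t=\sum_{l\le k}c_l\Phi_l,\qquad|c_l|\le3 .
\]

\emph{The error.} Let $z=e^{\ii t}$ with $t\in\mathbb C$ and $|t|\le\rho$, so that $|z-1|\le2\rho$. We drop the index $j$. Put $\tau=(z-1)(\phi-r)/(1-r^2)$. Direct calculation gives
\[
1+r\beta z=(1+r\beta)(1+r\tau),\qquad
B(z)-\phi=\frac{\tau(1-r\phi)}{1+r\tau}.
\]
Both $|\phi-r|$ and $|1-r\phi|$ are at most $\gamma+|1-\phi|$. Moreover $1-r^2\ge\gamma$, and $|1-\phi|\le m$ by \eqref{eq:phi1}. If $\gamma=8\rho m$, it follows that $|\tau|\le2\rho+\frac14\le\frac12$ and
\[
|B(z)-\phi|\le\frac{4\rho(\gamma+|1-\phi|)^2}{\gamma}\le64\rho^2m+\frac{|1-\phi|^2}m .
\]
If $\gamma=1$, then $r=0$ and $|B(z)-\phi|=|\tau|\le2\rho\le16\rho^2m$, so both bounds still hold. Thus $\Phi(e^{\ii t})$ is holomorphic near $|t|\le\rho$ and bounded there by $\exp(64\rho^2\Xi+\Delta)$. When $\Delta\le T$ this is at most $4^T$, and Lemma~\ref{lem:kernel} gives \eqref{eq:wave}.

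For real $t\in[-\rho,\rho]$ we have $|z|=1$, and therefore
\[
1-|B(z)|^2=\frac{(1-r^2)(1-|\beta|^2)}{|1+r\beta z|^2}=\frac{1-|\phi|^2}{|1+r\tau|^2}\ge\frac49\bigl(1-|\phi|^2\bigr).
\]
So $|\Phi(e^{\ii t})|\le e^{-\Lambda/5}$ on this interval. Hence $|F_\xi|+|P_\xi|\le4e^{-\Lambda/5}+3\cdot8^{-T}$, which proves \eqref{eq:wave} when $\Delta>T$.

\emph{The norm.} In this paragraph all frequencies are supported on the single block $j$. Write
\[
\beta=\bigl(\gamma-(1-\phi)\bigr)\sum_{l\ge0}r^l\phi^l .
\]
The function $\phi^l$ is represented by a probability measure on $\{\|v\|\le lm\}$. Since $m/\gamma\le3\Xi\le6/\eps$, the series has weighted mass at most $\sum_lr^l(1+\eps lm)\le7/\gamma$. The function $1-\phi$ has a representation of weighted mass at most $C\min\{1,m\}$. This is clear for $m\ge1$. For $m<1$, multiply $1-e^{\ii ms}$ by a fixed smooth cutoff equal to $1$ on $[-1,1]$. The Fourier transform of the product at frequency $\eta$ is at most $Cm(1+|\eta|)^{-3}$. Then substitute $s=\xi w_j\cdot hx_j/m$ and average over $h$. Altogether, $\|\beta_j\|_{(1)}\le C_1/\rho$ for a constant $C_1\ge1$.

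Finally, $B(z)=r+(1-r^2)\sum_{l\ge1}(-r)^{l-1}\beta^lz^l$. Replace the $l$th coefficient by its norm $\|\cdot\|_{(l)}$, and put $z=\rho/(3C_1)$. The resulting sum is at most $r+2\gamma\sum_{l\ge1}3^{-l}=1$. Multiplying over the blocks gives
\[
\sum_{l\ge0}\|\Phi_l\|_{(l)}\Bigl(\frac{\rho}{3C_1}\Bigr)^l\le1 .
\]
Thus $\|P_\xi\|_{(k)}\le3(3C_1/\rho)^k\le(C\Xi/T)^k$.
\end{proof}

The second term of \eqref{eq:wave} need not be small at a given frequency. The next result shows that, for each input, it is small on average.

\begin{proposition}\label{prop:average}
Suppose that one of the following holds: $\nu=0$; or $0<\nu\le1$ and the action is $\nu$-Diophantine; or $\nu=1$ and the action is phase-free. Then, for every $x\in\Omega$,
\[
\frac1\Xi\int_{\Xi/2}^\Xi|F_\xi(x)-P_\xi(x)|\dd\xi\le CT^{-p}\exp(-cT/\Xi^a),
\qquad p=\frac{1+\nu}{2-\nu},\quad a=\frac{2-\nu}{2+\nu}.
\]
\end{proposition}

\begin{proof}
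The term $2^{1-T}$ in \eqref{eq:wave} obeys the bound, so we consider only the second term. Write $\langle\cdot\rangle$ for the average over $\xi\in[\Xi/2,\Xi]$. Put $R_j=R(w_j,x_j)$ and $s_j=\xi R_j$. Blocks with $R_j=0$ contribute nothing and are omitted; if none remain, then $\Delta=0$. By \eqref{eq:phi1},
\begin{equation}\label{eq:Delta}
\frac{|1-\phi_j|^2}{m_j}\le8\min\{s_j^2,s_j^{-1}\},\qquad\sum_js_j\le2\Xi .
\end{equation}

\emph{The case $\nu=0$.} Let $Q_j=\min\{1,\Xi^2R_j^2\}$ and $Q=\sum_jQ_j$, so that $\Delta\le8Q$. By \eqref{eq:phi2} and Jensen's inequality,
\[
e^{-\Lambda/5}\le\sum_j\frac{Q_j}Q\exp\Bigl(-cQ\,\frac{1-\cos s_j}{Q_j}\Bigr).
\]
If $\Xi R_j\le1$, then $1-\cos s_j\ge Q_j/12$. Otherwise $Q_j=1$, and $s_j$ runs over an interval of length at least $1/2$. In both cases the average of the exponential is at most $CQ^{-1/2}$. The indicator in \eqref{eq:wave} vanishes unless $Q>T/8$, so we obtain the bound $CT^{-1/2}$. This suffices because $T\le\Xi$.

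\emph{The phase-free case.} We claim that $\Delta\le C\Lambda$. For terms with $m_j\ge1$ this follows from the definition. For the others $s_j\le2$, and it follows from \eqref{eq:phi2} and \eqref{eq:Delta}. Hence $e^{-\Lambda/5}\mathbf 1\{\Delta>T\}\le e^{-cT}$.

\emph{The Diophantine case.} Let $U(\xi)=\sum_j\chi_\nu(\xi R_j)$, so that $U(\xi)\le C\Lambda(\xi)$ for all $\xi\ge0$. Let $M=U(\xi_*)$ be the maximum of $U$ on $[0,\Xi]$.

We first show that $E_L=\{\xi\ge0:\Lambda(\xi)\le L\}$ has long gaps. By \eqref{eq:phi2}, $\Lambda(\xi-\xi')\le2\Lambda(\xi)+2\Lambda(\xi')$. Also $\chi_\nu(ss')\ge\chi_\nu(s)\chi_\nu(s')$. Thus any $\xi,\xi'\in E_L$ satisfy
\[
\chi_\nu\bigl(|\xi-\xi'|/\xi_*\bigr)\le U(|\xi-\xi'|)/M\le CL/M=:\eta^2 .
\]
Their distance is therefore at most $\eta\xi_*$ or at least $\eta^{-\nu}\xi_*$. Suppose that $\eta<1/2$ and that $E_L$ meets $[\Xi/2,\Xi]$. Since $0\in E_L$, we get $\eta^{-\nu}\xi_*\le\Xi$. Cover $[\Xi/2,\Xi]$ by at most $2\Xi\eta^\nu/\xi_*$ half-open intervals of length $\eta^{-\nu}\xi_*$. Each meets $E_L$ in a set of diameter at most $\eta\xi_*$. So $E_L\cap[\Xi/2,\Xi]$ has measure at most $2\Xi\eta^{1+\nu}$, a bound that is trivial when $\eta\ge1/2$. Integration in $L$ yields
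\begin{equation}\label{eq:gap}
\langle e^{-\Lambda/20}\rangle\le CM^{-(1+\nu)/2}.
\end{equation}

Next we bound $\Delta$. Let $l\ge0$. Considering $U(2^{-l}\xi)$ and $U(\xi)$ shows that the number of $j$ with $2^l<s_j\le2^{l+1}$ is at most $C\min\{M,2^{2l/\nu}U(\xi)\}$. By \eqref{eq:Delta} and $U(\xi)\le M$,
\[
\Delta\le CU(\xi)+C\sum_{l\ge0}2^{-l}\min\{M,2^{2l/\nu}U(\xi)\}\le CM^{1-\nu/2}\Lambda^{\nu/2}.
\]
Since $p(1-\nu/2)=(1+\nu)/2$, this and \eqref{eq:gap} give $\langle e^{-\Lambda/10}\Delta^p\rangle\le C$.

Finally, $\min\{s^2,s^{-1}\}\le s^a\chi_\nu(s)^{1-a}$. H\"older's inequality and \eqref{eq:Delta} give $\Delta\le C\Xi^a\Lambda^{1-a}\le C\Xi^a(1+\Lambda)$. Consequently
\[
e^{-\Lambda/5}\mathbf 1\{\Delta>T\}\le Ce^{-cT/\Xi^a}\,e^{-\Lambda/10}(\Delta/T)^p,
\]
and averaging completes the proof.
\end{proof}

\subsection{Upper bounds}
Let $\mathcal C(k,B)$ be the uniform closure of $\{f:\|f\|_{(k)}\le B\}$. The following lemma converts such functions into networks.

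\begin{lemma}\label{lem:network}
Let $B\ge1$, and let $f_*$ be real, $G$-invariant and within $\eps$ of $\mathcal C(k,B)$ in the uniform norm. For every $\mu$, there is an averaged network of order at most $k$ and size at most $C|H|^kB^2\eps^{-4}$ within $3\eps$ of $f_*$ in $L^2(\mu)$.
\end{lemma}

\begin{proof}
Choose $f$ with $\|f\|_{(k)}\le B$ and $\|f-f_*\|_\infty\le2\eps$. By Lemma~\ref{lem:bump}(c), $\operatorname{Re}f$ is an integral of functions $\psi(v\cdot x-b)$ with $\ord(v)\le k$. By Lemma~\ref{lem:bump}(b), the integral of their sup norms against the absolute coefficients is at most $CB/\eps$. Let $\bar\mu$ be the $G$-average of $\mu$. Maurey's sampling argument \cite{barron} gives a combination $f'$ of at most $CB^2\eps^{-4}$ of these functions with $\|\operatorname{Re}f-f'\|_{L^2(\bar\mu)}\le\eps$. By Jensen's inequality,
\[
\|f_*-\cG f'\|_{L^2(\mu)}\le\|f_*-f'\|_{L^2(\bar\mu)}\le3\eps .
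\]
The bound on the size of $\cG f'$ follows from \eqref{eq:orbit}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] For every $H$, we have $\log N(\eps)\le C\eps^{-2/3}$.
\item[(ii)] Suppose that the action is $\nu$-Diophantine and $\alpha=\max\{\frac12,\frac2{3+2\nu}\}$, or that it is phase-free and $\alpha=\frac12$. Then
\[
K(\eps)\le C\eps^{-\alpha},\qquad\log N(\eps)\le C\eps^{-\alpha}\log(1/\eps).
\]
In the borderline case $\nu=1/2$, both bounds carry an extra factor $\sqrt{\log(1/\eps)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We will find $k$ and $B$ such that every target is within $C\eps$ of $\mathcal C(k,B)$. The theorem then follows from Lemma~\ref{lem:network}, applied to $f_*/C$, after rescaling $\eps$ by a constant.

\emph{Reduction to plane waves.} An invariant target satisfies $f_*=\E[a\,\cG\sigma(w\cdot x+b)]$ with $\E[|a|(\|w\|+|b|+1)]\le2$. By convexity, it suffices to treat $\cG\varphi(w'\cdot x)$, where $\|w'\|\le1$ and $\varphi(t)=\sigma(\lambda t+b)/(\lambda+|b|+1)$ with $\lambda\ge0$. Multiply $\varphi$ by a fixed smooth cutoff equal to $1$ on $[-1,1]$. By Assumption~\ref{ass}, the product is bounded and its second derivative has bounded mass. Write $w'=w^\circ+w$, where $w^\circ$ is fixed by $G$ and all $w_j\in V$. Then
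\begin{equation}\label{eq:fourier}
\cG\varphi(w'\cdot x)=\int_\R A(\xi)\,e^{\ii\xi w^\circ\cdot x}F_\xi(x)\dd\xi,\qquad|A(\xi)|\le\frac C{1+\xi^2}.
\end{equation}
For $|\xi|\le2/\eps$ we have $\|e^{\ii\xi w^\circ\cdot x}\|_{(0)}\le3$.

Choose an integer $k_0\le2/\eps$ and put $\Xi_l=2^lk_0$. Let $l_*\ge0$ be the first index with $\Xi_{l_*}\ge1/\eps$. We modify \eqref{eq:fourier} in three ranges.
\begin{itemize}
\item For $|\xi|\le k_0$, use Proposition~\ref{prop:wave} with $\Xi=T=k_0$. Here $\Delta\le\sum_jm_j\le T$, so the error is at most $C2^{-k_0}$.
\item For $\Xi_l/2<|\xi|\le\Xi_l$ with $1\le l\le l_*$, use Proposition~\ref{prop:wave} with $\Xi=\Xi_l$ and an integer $T=T_l$ chosen below. Negative $\xi$ are handled by conjugation.
\item Discard the range $|\xi|>\Xi_{l_*}$, at a cost of $C\eps$.
\end{itemize}
By Proposition~\ref{prop:average}, the uniform error is at most $C(\eps+2^{-k_0}+\Sigma)$, where
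\[
\Sigma=\sum_{l=1}^{l_*}\Xi_l^{-1}T_l^{-p}\exp(-cT_l/\Xi_l^a).
\]
With $T_0=k_0$, the modified integral lies in $\mathcal C(k,B)$ for some $k,B$ with
\[
k\le C\max_l\sqrt{\Xi_lT_l},\qquad
\log B\le C\max_l\sqrt{\Xi_lT_l}\,\log(2\Xi_l/T_l).
\]

(i) Take $\nu=0$, $k_0=\lceil\eps^{-2/3}\rceil$ and $T_l=\lceil2^{-3l/2}k_0\rceil$. Since $2^{l_*}\le2\sqrt{k_0}$, rounding changes $T_l$ by a bounded factor. Then
\[
\Sigma\le k_0^{-3/2}\sum_l2^{-l/4}\le C\eps,\qquad
k+\log B\le C\max_l\,(l+1)2^{-l/4}k_0\le Ck_0 .
\]

(ii) A $\nu$-Diophantine action with $\nu>1$ is $1$-Diophantine, so we may assume $\nu\le1$. In the phase-free case set $\nu=1$. Take $k_0\ge\eps^{-1/2}$ and $T_l=\lceil2^{-l}k_0\rceil$. Then $2^{l_*}\le2k_0$, so $k\le Ck_0$ and $\log B\le Ck_0\log(1/\eps)$. Since $(1-a)/(1+a)=\nu/2$,
\[
\Sigma\le k_0^{-1-p}\sum_{l=1}^{l_*}2^{l(p-1)}\exp\Bigl(-c\bigl(2^{-l}k_0^{\nu/2}\bigr)^{1+a}\Bigr).
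\]
If $\nu<1/2$, then $p<1$. The sum is dominated by the terms with $2^l\asymp k_0^{\nu/2}$, and $\Sigma\le Ck_0^{-3/2-\nu}$. If $\nu>1/2$, then $p>1$ and $\Sigma\le Ck_0^{-2}$. In both cases $k_0=\lceil\eps^{-\alpha}\rceil$ gives $\Sigma\le C\eps$. If $\nu=1/2$, then $\Sigma\le Ck_0^{-2}\log(1/\eps)$, and we take $k_0=\lceil(\eps^{-1}\log(1/\eps))^{1/2}\rceil$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} bear on the guarantees of \cite{yz} in two ways.
\begin{itemize}
\item \textbf{Approximation error.} Counted in orbits, the squared error is $O(1/m)$. Counted in neurons, its worst case over $n$, $\mu$ and $f_*$ lies between $c(\log N)^{-4}$ and $C(\log N)^{-3}$ for large $N$. Networks that need not be invariant achieve $O(1/N)$ on the same targets.
\item \textbf{Generalization error.} The lower bound places no restriction on the parameters. It therefore holds, at every sample size, for any estimator that returns an averaged network of size $N$. By Remark~\ref{rem:relu}, it also holds for any estimator that returns an invariant two-layer ReLU network with $N$ neurons.
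\end{itemize}

\section{Discussion on the exponent $\alpha$}
We now verify the conditions of Definition~\ref{def:res} for two families of groups. Throughout this section, $n\ge1/\eps$.

\subsection{Signed permutation groups}
This family includes the reflection $y\mapsto-y$, all groups of coordinate permutations, and the symmetry groups of the square and the cube.

\begin{corollary}\label{cor:signed}
If $H\ne\{I\}$ consists of signed permutation matrices, then $K(\eps)\asymp\log N(\eps)\asymp\eps^{-2/3}$.
\end{corollary}

\begin{proof}
It suffices to find $u,y\in V$ with $|\phi(u,y)|=1$ and $\phi(u,y)\ne1$. After rescaling $u$ and $y$, the action is then $0$-resonant, and Theorems~\ref{thm:lower} and~\ref{thm:upper} apply.

Let $e$ be a coordinate vector that is not fixed by $H$. If $-e\in He$, let $y$ be the sum of the coordinate vectors in $He$. Then $e,y\in V$ and $e\cdot hy=\pm1$ for all $h$, so $\phi(\pi e,y)=-1$. Otherwise $He$ is an orthonormal set of some size $r\ge2$. The projection $y$ of $e$ onto $V$ satisfies $y\cdot hy=e\cdot he-1/r$, so $\phi(2\pi y,y)=\exp(-2\pi\ii/r)$.
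\end{proof}

\subsection{Cyclic groups of rotations}
Let $q\ge3$, $\zeta=e^{2\pi\ii/q}$ and $\cU=\{a\in\Z:0<a<q/2,\ \gcd(a,q)=1\}$. For a nonempty set $A\subset\cU$, let $H=\Z/q\Z$ act on $V=\mathbb C^A\cong\R^{2|A|}$ by $(hy)_a=\zeta^{ah}y_a$. Put $\theta=|A|/|\cU|$.

\begin{theorem}\label{thm:cyclic}
For this action, let
\[
\alpha=\begin{cases}\max\bigl\{\frac12,\frac{2\theta}{2+\theta}\bigr\}&\text{if $q$ is a prime power},\\[3pt] \frac12&\text{otherwise}.\end{cases}
\]
Then
\[
c\,\eps^{-\alpha}\le K(\eps)\le C\eps^{-\alpha},\qquad
c\,\eps^{-\alpha}\le\log N(\eps)\le C\eps^{-\alpha}\log(1/\eps).
\]
The logarithm can be omitted when $\alpha=2/3$. When $q$ is a prime power and $\theta=2/3$, both upper bounds carry an extra factor $\sqrt{\log(1/\eps)}$.
\end{theorem}

\begin{proof}
For $X\in\R^H$, write $\widehat X(a)=\sum_hX_h\zeta^{-ah}$. Each vector $X_h=u\cdot hy$ has spectrum in $\pm A$. Conversely, every real $X$ with spectrum in $\pm A$ has this form, with $y=|A|^{-1/2}(1,\dots,1)$ and $|u|\le C|X|$.

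For such an $X$, put $\lambda=1-|\phi(u,y)|^2$. By \eqref{eq:phi2}, there is $Z\in\Z^H$ with
\begin{equation}\label{eq:near}
|X_h-X_0-2\pi Z_h|\le C\sqrt\lambda\qquad(h\in H).
\end{equation}

\emph{Step 1: $q$ is not a prime power.} For each prime $\ell$ dividing $q$, the sum of $X$ over the subgroup of order $\ell$ is zero. By \eqref{eq:near}, $|e^{\ii\ell X_0}-1|\le C\sqrt\lambda$. Applying this to two distinct primes and using B\'ezout's identity gives $|e^{\ii X_0}-1|\le C\sqrt\lambda$. Hence $|1-\phi|\le C\sqrt\lambda$. The action is phase-free, and Theorems~\ref{thm:lower}(i) and~\ref{thm:upper}(ii) give the result.

From now on, $q$ is a power of a prime $\ell$. Put $\nu=1/\theta-1$, so that $2/(3+2\nu)=2\theta/(2+\theta)$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, it suffices to show that the action is $\nu$-resonant, and also $\nu$-Diophantine if $\nu>0$. Both facts come from the norm of an algebraic integer. For $Z\in\Z^H$, the numbers $\widehat Z(\pm a)$ with $a\in\cU$ are the images of $\widehat Z(1)\in\Z[\zeta]$ under the Galois group. Therefore
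\begin{equation}\label{eq:norm}
\text{either }\ \widehat Z(a)=0\ \text{ for all }a\in\cU,\qquad\text{or}\qquad\prod_{a\in\cU}|\widehat Z(a)|\ge1 .
\end{equation}

\emph{Step 2: the Diophantine bound.} Let $\nu>0$. By \eqref{eq:near}, $|\widehat X(a)-2\pi\widehat Z(a)|\le C\sqrt\lambda$ for $a\in\cU$. In the first case of \eqref{eq:norm}, this gives $R\le C\sqrt\lambda$. In the second case, we use $|\widehat X(a)|\le qR$ on $A$ and $\widehat X(a)=0$ on $\cU\setminus A$ to obtain
\[
1\le C(1+R)^{|A|}\lambda^{(|\cU|-|A|)/2},\qquad\text{that is,}\qquad\lambda\ge c(1+R)^{-2/\nu}.
\]
In both cases $\lambda\ge c\,\chi_\nu(R)$.

\emph{Step 3: resonance.} We use a cut-and-project construction of the kind introduced by Meyer \cite{meyer}. Let $Y\subset\R^H$ be the space of vectors with spectrum in $\pm\cU$. Since $q$ is a power of $\ell$, these are exactly the vectors that sum to zero on every coset of the subgroup of order $\ell$. So $\mathcal L=Y\cap\Z^H$ is a lattice of full rank in $Y$, and $Y$ contains
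\[
X^*=\mathbf 1_{\{0,\dots,q/\ell-1\}}-1/\ell .
\]
For $0<\eta\le1$, consider the symmetric convex body
\[
\mathcal Q_\eta=\bigl\{X\in Y:\ |\widehat X(a)|\le\eta^{-\nu}\text{ for }a\in A,\quad|\widehat X(a)|\le\eta\text{ for }a\in\cU\setminus A\bigr\}.
\]
The product of these radii is $1$. Hence the volume of $\mathcal Q_\eta$ does not depend on $\eta$, and by \eqref{eq:norm} its interior contains no nonzero point of $\mathcal L$. All its successive minima are thus at least $1$. By Minkowski's second theorem \cite{cassels}, their product is at most $2^{\dim Y}\det(\mathcal L)/\operatorname{vol}(\mathcal Q_\eta)$, so each is at most $C$. It follows that a fixed multiple of $\mathcal Q_\eta$ meets every coset of $\mathcal L$ in $Y$.

Take a point of $X^*+\mathcal L$ in this multiple. Split it as $X+X'$, where $X$ has spectrum in $\pm A$ and $X'$ has spectrum in $\pm(\cU\setminus A)$. Then $|X|\le C\eta^{-\nu}$, $|X'|\le C\eta$, and $X'$ has mean zero. Write $2\pi X_h=u\cdot hy$ with $|u|\le C\eta^{-\nu}$. Since $X_h+X'_h\in\Z-1/\ell$,
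\[
\phi(u,y)=e^{-2\pi\ii/\ell}\cdot\frac1q\sum_he^{-2\pi\ii X'_h}=e^{-2\pi\ii/\ell}+O(\eta^2).
\]
Taking $\eta=c/\sqrt t$ shows that the action is $\nu$-resonant.
\end{proof}

The choice $A=\{1\}$ gives the $q$-fold rotations of the disk considered in \cite{yz}. For $q=3,4$ we have $\theta=1$ and $\alpha=2/3$, as for $q=2$ in Corollary~\ref{cor:signed}. For $q\ge5$, either $q=6$ or $\theta\le1/2$, so $\alpha=1/2$. A larger group can therefore be much cheaper: sixfold symmetry has a smaller exponent than twofold or threefold symmetry.

When $q$ is an odd prime and $A=\{1,\dots,s\}$, the action is the cyclic shift of real mean-zero signals of length $q$ with frequencies at most $s$. Here $\theta=2s/(q-1)$. By Dirichlet's theorem on primes in arithmetic progressions, every rational $\theta\in(0,1]$ arises in this way. Hence every rational $\alpha\in[1/2,2/3]$ occurs.

In summary, the cost of exact local invariance is stretched exponential in $1/\eps$. For the groups above, its exponent is set by how quickly an averaged plane wave can approach a nontrivial root of unity. We have not determined the logarithmic factor in $\log N(\eps)$ when $\alpha<2/3$, nor the exponent of every finite $H$. Our lower bounds concern two-layer networks and the worst-case distribution $\mu$. Deeper networks and fixed smooth distributions remain to be studied.

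\end{document}
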